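# Near-Optimal In-Network Acceleration with Few Fusion Centers per Node

Claude

*Autonomous unpublished manuscript*

*Abstract*—Hybrid consensus ADMM (H-CADMM) is accelerated by virtual fusion centers (FCs), which run on ordinary nodes and average over neighbors. Its rate bound depends on their placement through a ratio of eigenvalues, the graph condition number. This paper asks how many FCs a single node must report to. For every connected network and every $k\ge3$, we construct in deterministic polynomial time an unweighted placement with at most $k$ FCs per node. Its condition number is optimal among such placements up to an absolute constant, even if competitors may tune a separate penalty for each FC. With $k=3$ on $N$ nodes, it sends at most $4N$ messages per iteration and matches, up to a constant, the fastest mixing Markov chain on the two-hop graph. Two FCs per node can be worse by a factor $\Omega(N)$. Going beyond three yields at most a quadratic improvement, and we determine the tight worst-case trade-off. In contrast, limiting the total number of FCs makes the problem NP-hard to approximate within $N^{1-\epsilon}$.

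## I. INTRODUCTION

Many estimation and learning tasks require networked nodes to minimize a sum of private costs. Consensus ADMM does so either through a global fusion center or, in its decentralized form (D-CADMM), through exchanges between neighbors. Ma, Nikolakopoulos and Giannakis [15] unified the two in H-CADMM, where every hyperedge of a hypergraph acts as a local FC. They also observed that ordinary nodes can host these FCs over existing links, a technique they call *in-network acceleration*.

The rate bound in [15] depends on the hypergraph only through its graph condition number. Minimizing this ratio of eigenvalues under a budget on the number of FCs is described there as difficult, and a greedy heuristic is used instead.

We consider a different resource. Call the incidence of a node with an FC a *membership*. Each membership adds a constraint and up to two messages per iteration. With one membership per node, the hypergraph is disconnected unless there is a global FC. How many memberships does a node need, and what does each additional one buy?

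### A. Our Contributions

(i) An explicit convex program determines the best condition number with $k\ge3$ memberships per node, up to an absolute constant, on every network.

(ii) This program can be rounded in deterministic polynomial time to an unweighted hypergraph that obeys the cap $k$ exactly and has $O(N)$ memberships in total (Theorem 1). Taking $k=N$ approximates the unconstrained optimum $\kappa^\star$ within a constant.

(iii) Three memberships match optimally weighted D-CADMM, and even the fastest mixing chain on the two-hop graph, up to a constant (Corollary 1). Two memberships can lose a factor $\Omega(N)$ (Theorem 2).

(iv) With $k\ge3$ memberships, condition number $O(\max\{\kappa^\star,(\kappa^\star)^2/k\})$ is always attainable, and this is tight (Theorem 3 and Example 1).

(v) The budgeted problem raised in [15] is NP-hard to approximate within $N^{1-\epsilon}$ (Proposition 2).

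Optimality refers throughout to the graph condition number. The placement is computed offline from the whole graph, and the constants we prove are large.

### B. Related Work

Linear convergence of D-CADMM was established in [18], and ADMM over node clusters was analyzed in [9]. Weighted versions of D-CADMM and H-CADMM appear in [12] and [14]. Optimal gossip weights are given by the fastest mixing Markov chain [3]. We know of no earlier approximation guarantee for the choice of the hypergraph.

Spectral sparsifiers with $O(N)$ edges [1], or with constant arboricity [4], require edge weights. Among unweighted constructions, unions of random spanning trees preserve cuts within $O(\log N)$ on bounded-degree graphs [7]. Closest to our rounding step is the spectral network design of Lau and Zhou [11]. Their main algorithm does not handle degree constraints. Their existence theorem handles them approximately, provided all edges have small effective resistance in the fractional solution. We meet the cap exactly and assume nothing about resistances. We must also choose among exponentially many hyperedges and control the numerator of the condition number.

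We rely on the solution of the Kadison–Singer problem [17], [10], in the algorithmic form of Ezeunala and Jiang [5]. Lemma 1 adapts the selectors of Bownik [2], using the bitwise rounding of [13]. Other borrowed ideas are the Schur test (Lemma 2), determinant-based local search [16] (Lemma 4), and the geometric dual of eigenvalue maximization [19] (Theorem 3).

### C. Outline and Notation

Section II reviews H-CADMM and the rounding tool. Section III develops the relaxation and the algorithm, and Section IV proves the guarantee. Section V establishes the limits of in-network acceleration, and Section VI concludes.

**Notation.** We write $\mathbf 1_{\mathcal B}$ for the indicator vector of a set, $\mathbf e_u$ for a coordinate vector, and $\mathbf b_{uh}:=\mathbf e_u-\mathbf e_h$. The projection orthogonal to $\mathbf 1$ is $\boldsymbol\Pi$, and $\dagger$ denotes the pseudoinverse. An unweighted graph $\mathcal F$ has Laplacian $\mathbf L_{\mathcal F}$. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

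## II. PRELIMINARIES

The $N\ge3$ nodes of a graph $\mathcal G=(\mathcal V,\mathcal E)$ seek the minimizer $x^\star$ of $\sum_i f_i(x)$. As in [15], we take $x$ scalar and put $F(\mathbf x):=\sum_i f_i(x_i)$. The set $\bar{\mathcal N}_h$ consists of $h$ and its neighbors.

**Assumption 1.** The graph $\mathcal G$ is connected.

**Assumption 2.** Each $f_i$ is $\sigma$-strongly convex with $L_f$-Lipschitz gradient. Set $\kappa_F:=L_f/\sigma$.

### A. Hybrid consensus ADMM

A *layout* $\mathcal H$ is a finite family of nonempty hyperedges $\mathcal E_j$ with weights $\omega_j>0$, where each $\mathcal E_j$ is contained in $\bar{\mathcal N}_{h(j)}$ for a *host* $h(j)$. A host may run several FCs and need not belong to them. The layout is *plain* if all weights equal one and all hyperedges have at least two nodes. Define

$$d_v:=\sum_{j:\,v\in\mathcal E_j}\omega_j,\quad \mathbf D:=\operatorname{diag}(d_v),\quad \mathbf S:=\sum_j\frac{\omega_j}{|\mathcal E_j|}\mathbf 1_{\mathcal E_j}\mathbf 1_{\mathcal E_j}^\top,\quad \mathbf L:=\mathbf D-\mathbf S .$$

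For a plain layout, $\mathbf S$ is the matrix $\mathbf{CE}^{-1}\mathbf C^\top$ of [15]. In general,

$$\mathbf x^\top\mathbf L\mathbf x=\sum_j\omega_j\min_{z}\sum_{v\in\mathcal E_j}(x_v-z)^2. \tag{1}$$

With penalty $\rho\omega_j$ at FC $j$ and $\mathbf y^0=\mathbf 0$, H-CADMM reads

$$\nabla F(\mathbf x^{t+1})+\rho\mathbf D\mathbf x^{t+1}=\rho\mathbf S\mathbf x^t-\mathbf y^t,\qquad \mathbf y^{t+1}=\mathbf y^t+\rho\mathbf L\mathbf x^{t+1}. \tag{2}$$

Let $\Lambda$ be the largest eigenvalue of $\mathbf S$ and $\lambda$ the second smallest eigenvalue of $\mathbf L$. The *graph condition number* is $\kappa(\mathcal H):=\Lambda/\lambda$, taken to be infinite if $\lambda=0$. The definitions give

$$\omega_j\le\Lambda\le d_{\max},\qquad S_{vv}\le\Lambda,\qquad \sum_v d_v=\mathbf 1^\top\mathbf S\mathbf 1\le N\Lambda. \tag{3}$$

Since $(N-1)\lambda\le\operatorname{tr}\mathbf L\le N\Lambda$, we always have $\kappa(\mathcal H)\ge1/2$.

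The following auxiliary estimate translates condition numbers into rates. We claim no novelty for it; see [6] for square-root dependence on the spectral gap with quadratic costs.

**Proposition 1.** *If Assumption 2 holds, $\lambda>0$ and $\rho=\sqrt{\sigma L_f/(\Lambda\lambda)}$, then $\|\mathbf x^t-x^\star\mathbf 1\|^2\le K(1+\delta)^{-t}$, where $K$ is independent of $t$ and $\delta=1/\big(3\sqrt{\kappa_F\,\kappa(\mathcal H)}\big)$.*

*Proof.* See Appendix A. □

### B. Spectral selection

We use the following theorem of [5]. *Given rational Hermitian matrices $\mathbf H_i$ of rank at most one, a deterministic polynomial-time algorithm finds signs $\varsigma_i\in\{\pm1\}$ with*

$$\Big\|\sum_i\varsigma_i\mathbf H_i\Big\|\le13\Big\|\sum_i\mathbf H_i^2\Big\|^{1/2}. \tag{4}$$

Throughout, $R:=2\cdot10^6$.

**Lemma 1.** *Let $\mathcal I_1,\dots,\mathcal I_n$ be disjoint finite sets, each carrying a probability distribution $(\pi_a)$. For $\ell=1,\dots,4$, let each element $a$ carry a vector $\boldsymbol\xi_{a\ell}$ with $\boldsymbol\xi_{a\ell}\boldsymbol\xi_{a\ell}^\top\preceq\mathbf M_\ell$, and put $\mathbf A_\ell:=\sum_a\pi_a\boldsymbol\xi_{a\ell}\boldsymbol\xi_{a\ell}^\top$. Assume the probabilities and all these matrices are rational. In deterministic polynomial time one can select one element from each set so that the sums $\hat{\mathbf A}_\ell$ of the selected outer products satisfy*

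$$\tfrac12\mathbf A_\ell-R\mathbf M_\ell\preceq\hat{\mathbf A}_\ell\preceq\tfrac32\mathbf A_\ell+R\mathbf M_\ell,\qquad \ell=1,\dots,4.$$

*Proof.* See Appendix B. □

## III. PLACEMENT OF FUSION CENTERS

### A. Problem formulation

For an integer $2\le k\le N$, our benchmark is

$$\kappa_k^\star:=\inf\{\kappa(\mathcal H):\ d_{\max}\le k\Lambda\}. \tag{5}$$

By (3), the competitors in (5) include two families, both with arbitrary weights:

- all layouts with at most $k$ memberships per node;
- all layouts whose hyperedges have at most $k$ nodes, among them every weighted D-CADMM.

In particular, $\kappa^\star:=\kappa^\star_N$ is the infimum over all layouts. We seek a plain layout, with at most $k$ memberships per node, that competes with $\kappa_k^\star$.

### B. A convex relaxation

A node can join many hyperedges without making $\Lambda$ large, provided those hyperedges are filled with other nodes. The relaxation expresses this through linear constraints.

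An *attachment* is a triple $c=(u_c,h_c,\mathcal B_c)$ consisting of an *owner* $u_c\in\bar{\mathcal N}_{h_c}$, a host $h_c$, and a possibly empty *padding* $\mathcal B_c\subseteq\bar{\mathcal N}_{h_c}\setminus\{u_c\}$. Its size and cost vector are

$$s_c:=|\mathcal B_c|+1,\qquad \mathbf w_c:=\frac{\mathbf e_{u_c}}{s_c}+\mathbf 1_{\mathcal B_c}.$$

A *plan of order $k$* assigns rates $\theta_c\ge0$ to attachments of size at most $k$, subject to

$$\sum_c\theta_c\mathbf w_c\le\mathbf 1. \tag{6}$$

For $\mathbf x,\mathbf z\in\mathbb R^N$, define

$$Q_\theta(\mathbf x,\mathbf z):=\sum_c\theta_c(x_{u_c}-z_{h_c})^2,\qquad \gamma(\theta):=\min_{\|\boldsymbol\Pi\mathbf x\|=1,\ \mathbf z}Q_\theta(\mathbf x,\mathbf z).$$

The function $\gamma$ is concave. Let $\gamma_k$ be its maximum over plans of order $k$.

### C. Key relations

We first show that every layout contains enough nodes to serve as padding.

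**Lemma 2.** *For any layout and any $\bar\Lambda>\Lambda$, there are numbers $r_{uj}>0$, $u\in\mathcal E_j$, such that*

$$\sum_{u\in\mathcal E_j}r_{uj}=|\mathcal E_j|,\qquad\sum_{j:\,u\in\mathcal E_j}\frac{\omega_j}{r_{uj}}\le\bar\Lambda. \tag{7}$$

*Call $u$ light in $\mathcal E_j$ if $r_{uj}<2$. At least half the members of each hyperedge are light. The hyperedges in which a given node is light have total weight at most $2\bar\Lambda$.*

*Proof.* The vector $\mathbf p:=(\bar\Lambda\mathbf I-\mathbf S)^{-1}\mathbf 1$ is positive by the Neumann series, and $\mathbf{Sp}\le\bar\Lambda\mathbf p$. Let $q_j$ be the mean of $\mathbf p$ on $\mathcal E_j$, and put $r_{uj}:=p_u/q_j$. The first relation in (7) is immediate, and the second sum equals $(\mathbf{Sp})_u/p_u$. The two claims about light members follow from the two relations, respectively. □

**Lemma 3.** *Let $2\le k\le N$ and $1\le m\le k$.*

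*(a) $\gamma_k\ge1/(6\kappa_k^\star)$.*

*(b) $\gamma_m\ge(m/k)\gamma_k$.*

*(c) A rational plan of order $m$ with $\gamma(\theta)\ge\gamma_m/2$ can be found in polynomial time.*

*Proof.* (a) Take a layout with $d_{\max}\le k\Lambda$, and apply Lemma 2 with $\bar\Lambda=5\Lambda/4$. Since $\sum_{u\in\mathcal E_j}\lfloor r_{uj}/2\rfloor\le|\mathcal E_j|/2$, each $\mathcal E_j$ contains pairwise disjoint sets $\mathcal B_{uj}$, $u\in\mathcal E_j$, of light members with

$$|\mathcal B_{uj}|=\min\{\lfloor r_{uj}/2\rfloor,\,k-1\}.$$

The set is empty when $u$ is light, so $u\notin\mathcal B_{uj}$ in all cases. Give the attachment $(u,h(j),\mathcal B_{uj})$ the rate $\omega_j/(6\Lambda)$, adding the rates of attachments that coincide. Its size $s$ satisfies $s\le k$ and $1/s\le2/r_{uj}+1/k$.

Before division by $6\Lambda$, a node pays at most $2\bar\Lambda+\Lambda$ as an owner and at most $2\bar\Lambda$ as padding. These sum to $6\Lambda$, so (6) holds. By (1), $Q_\theta(\mathbf x,\mathbf z)\ge\mathbf x^\top\mathbf L\mathbf x/(6\Lambda)$ for all $\mathbf x,\mathbf z$.

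(b) Truncate every padding to at most $m-1$ nodes, and multiply all rates by $m/k$. No node's cost increases, because $\min\{s,m\}\ge sm/k$ for $s\le k$.

(c) See Appendix C. □

The next lemma rounds the unpadded part of a plan using only two neighbors per node.

**Lemma 4.** *Let rational $P_{uh}\ge0$ be given on ordered pairs of adjacent nodes, with $\sum_hP_{uh}\le1$ for every $u$. In polynomial time one can find a spanning subgraph $\mathcal K$ of $\mathcal G$, oriented with all out-degrees at most two, such that*

$$\sum_{u,h}P_{uh}\mathbf b_{uh}\mathbf b_{uh}^\top\preceq25R\,\mathbf L_{\mathcal K},\qquad \mathbf b_{uh}\mathbf b_{uh}^\top\preceq6\,\mathbf L_{\mathcal K}\quad\text{for all }\{u,h\}\in\mathcal E.$$

*Proof.* See Appendix D. □

### D. Algorithm

---

**Algorithm 1:** Placement with at most $k$ memberships per node

**Input:** graph $\mathcal G$, cap $3\le k\le N$

1. Set $m:=\max\{1,\lfloor k/(11R)\rfloor\}$, and compute a plan $\theta$ of order $m$ by Lemma 3(c).
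2. Apply Lemma 4 to $P_{uh}:=\theta_{(u,h,\emptyset)}$, $u\ne h$. Put $\mathcal S_h:=\{h\}\cup\{u:u\to h\text{ in }\mathcal K\}$.
3. For each $c$ with $\theta_c>0$ and $s_c\ge2$, put $\mathcal T_c:=\{u_c\}\cup\mathcal B_c$ and fix an *anchor* $v_c\in\mathcal B_c$. Select a set $\mathcal C$ of these attachments by Lemma 1, using Table I.
4. Apply Lemma 2 with $\bar\Lambda=2R$ to the unit-weight family $\{\mathcal T_c\}_{c\in\mathcal C}$. Let $\mathcal T'_c$ consist of $u_c$, $v_c$ and the light members of $\mathcal T_c$.
5. Put $\mathcal S'_h:=\mathcal S_h\cup\{v_c:c\in\mathcal C,\ h_c=h\}$.

**Output:** the hyperedges $\mathcal S'_h$ and $\mathcal T'_c$, with singletons discarded

---

In step 3, each attachment is paired with a null element whose vectors are zero. The two have probabilities $\theta_c$ and $1-\theta_c$. Here $\theta_c\le1$ by (6), because the padding is nonempty. In Table I, $\mathbf Q_0$ is the $2N\times2N$ matrix of the quadratic form

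$$Q_0(\mathbf x,\mathbf z):=\sum_h\sum_{u\in\mathcal S_h}(x_u-z_h)^2 .$$

TABLE I. Input to Lemma 1 in step 3

| $\ell$ | $\boldsymbol\xi_{c\ell}$ | $\mathbf M_\ell$ | Quantity controlled |
|---|---|---|---|
| 1 | $(\mathbf e_{u_c},-\mathbf e_{h_c})$ | $50\,\mathbf Q_0$ | $\lambda$ |
| 2 | $\mathbf 1_{\mathcal T_c}/\sqrt{s_c}$ | $\mathbf I$ | $\Lambda$ |
| 3 | $\mathbf e_{v_c}$ | $\mathbf I$ | memberships of anchors |
| 4 | $\mathbf e_{u_c}$ | $\mathbf I$ | memberships of owners |

## IV. PERFORMANCE ANALYSIS

### A. Constant-factor optimality

**Theorem 1.** *Under Assumption 1, for every $3\le k\le N$, Algorithm 1 runs in deterministic polynomial time. It returns a plain layout $\mathcal H$ with at most $k$ memberships per node and $O(N)$ memberships in total. With $C:=10^5R^3$,*

$$\frac1{6\gamma_k}\le\kappa_k^\star\le\kappa(\mathcal H)\le\frac C{\gamma_k}\le6C\,\kappa_k^\star. \tag{8}$$

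*Proof.* We follow the steps of the algorithm.

*Unpadded attachments.* Each node lies in at most three sets $\mathcal S_h$. Summing $(z_u-z_h)^2\le2(x_u-z_u)^2+2(x_u-z_h)^2$ over the arcs of $\mathcal K$ gives $\mathbf z^\top\mathbf L_{\mathcal K}\mathbf z\le4Q_0$. Combine this with Lemma 4 and with $(x_u-z_h)^2\le2(x_u-z_u)^2+2(z_u-z_h)^2$. For all $\mathbf x,\mathbf z$ we obtain

$$(x_u-z_h)^2\le(2+48)Q_0=50\,Q_0\qquad(u\in\bar{\mathcal N}_h), \tag{9}$$

$$\sum_{c:\,s_c=1}\theta_c(x_{u_c}-z_{h_c})^2\le(2+200R)Q_0\le201R\,Q_0. \tag{10}$$

*Padded attachments.* By (9), the first row of Table I satisfies the hypothesis of Lemma 1. The other rows consist of unit vectors. Cauchy–Schwarz gives

$$\frac{(\mathbf 1_{\mathcal T_c}^\top\mathbf x)^2}{s_c}\le\frac{2x_{u_c}^2}{s_c}+2\sum_{v\in\mathcal B_c}x_v^2,$$

so (6) implies $\mathbf A_2\preceq2\mathbf I$. It also implies $\mathbf A_3\preceq\mathbf I$ and $\mathbf A_4\preceq m\mathbf I$. Lemma 1 therefore yields $\|\hat{\mathbf A}_2\|\le R+3<2R$ and

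$$\sum_{c:\,s_c\ge2}\theta_c(x_{u_c}-z_{h_c})^2\le2\sum_{c\in\mathcal C}(x_{u_c}-z_{h_c})^2+100R\,Q_0. \tag{11}$$

Moreover, each node anchors at most $2R$ selected attachments and owns at most $2Rm$.

*Memberships.* The matrix $\mathbf S$ of the family $\{\mathcal T_c\}_{c\in\mathcal C}$ is $\hat{\mathbf A}_2$. Hence step 4 is valid, and each node is light at most $4R$ times. A node thus lies in at most $3+2R\le3R$ sets $\mathcal S'_h$ and at most $2Rm+6R$ sets $\mathcal T'_c$. If $m\ge2$, the total is at most $11Rm\le k$. If $m=1$, then $\mathcal C$ is empty and the total is at most three.

*The numerator.* By (3), the sets $\mathcal S'_h$ contribute a matrix of norm at most $3R$ to $\mathbf S$. Since $\mathcal T'_c\subseteq\mathcal T_c$ and $|\mathcal T'_c|\ge|\mathcal T_c|/2$, the sets $\mathcal T'_c$ contribute a nonnegative matrix bounded entrywise by $2\hat{\mathbf A}_2$. Therefore $\Lambda\le7R$. By (3) again, there are at most $7RN$ memberships.

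*The denominator.* Fix $\mathbf x$, and let $z_h$ be its mean on $\mathcal S'_h$. Split (1) as $\mathbf x^\top\mathbf L\mathbf x=Q_1+Q_2$, the contributions of the sets $\mathcal S'_h$ and $\mathcal T'_c$. Discarded singletons contribute zero. We have

$$Q_0\le Q_1,\qquad\sum_{c\in\mathcal C}(x_{v_c}-z_{h_c})^2\le2R\,Q_1,\qquad\sum_{c\in\mathcal C}(x_{u_c}-x_{v_c})^2\le2Q_2 .$$

Hence $\sum_{c\in\mathcal C}(x_{u_c}-z_{h_c})^2\le4R\,\mathbf x^\top\mathbf L\mathbf x$. Adding (10) and (11) gives $Q_\theta(\mathbf x,\mathbf z)\le309R\,\mathbf x^\top\mathbf L\mathbf x$, and so $\lambda\ge\gamma(\theta)/(309R)$.

*Conclusion.* Since $m\ge k/(22R)$, Lemma 3(b,c) gives $\gamma(\theta)\ge\gamma_k/(44R)$. Thus $\kappa(\mathcal H)\le7\cdot309\cdot44\,R^3/\gamma_k\le C/\gamma_k$. The output is a competitor in (5), and Lemma 3(a) supplies the outer inequalities of (8). Steps 1–3 take polynomial time by the lemmas they invoke, and step 4 solves one rational linear system. □

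### B. Three memberships

Let $\mu$ be the maximum of the second smallest eigenvalue of $\mathbf I-\mathbf W$, over symmetric stochastic matrices $\mathbf W$ supported on pairs at distance at most two in $\mathcal G$.

**Corollary 1.** *We have $1/(3\mu)\le\kappa_3^\star\le2/\mu$. For $k=3$, Algorithm 1 returns a plain layout with $\kappa(\mathcal H)=O(1/\mu)$. Each host runs one FC and belongs to it, and each node reports to at most two neighbors. An iteration uses at most $2N$ links, each once in each direction.*

*Proof.* Given $\mathbf W$, make each pair with $W_{uv}>0$ a hyperedge of weight $W_{uv}$. Every such pair lies in a closed neighborhood. Then $\mathbf L=(\mathbf I-\mathbf W)/2$ and $\Lambda\le1$, which proves the upper bound. Conversely, if $d_{\max}\le3\Lambda$, then $\mathbf I-\mathbf L/(3\Lambda)$ is an admissible $\mathbf W$. The remaining claims follow from Theorem 1 and step 2, since $m=1$. □

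By Proposition 1, unmodified H-CADMM on this layout has time constant $O(\sqrt{\kappa_F/\mu})$. It uses a single penalty and at most $4N$ messages per iteration.

*Remark 1.* The model of [14] gives each membership its own weight. Dividing these weights by the largest weighted degree $d_{\max}$ produces a plan of order one with value at least $\lambda/d_{\max}$. Our three-membership layout therefore also satisfies $\kappa(\mathcal H)=O(d_{\max}/\lambda)$ for every such design.

## V. LIMITS OF IN-NETWORK ACCELERATION

### A. Two memberships do not suffice

**Theorem 2.** *There are arbitrarily large graphs of maximum degree four with $\kappa_3^\star\le\kappa_2^\star=O(1)$ on which every layout with at most two memberships per node, whatever its weights, has $\kappa(\mathcal H)\ge(N-2)/32$.*

*Proof.* Take a cubic expander on $n=N/2$ *core* nodes, and attach one leaf to each. A leaf's squared deviation from the core mean is at most twice that of its neighbor plus twice the squared difference across their edge. The spectral gap thus remains $\Omega(1)$, and D-CADMM has condition number $O(1)$.

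Consider a layout with at most two memberships per node. We may assume it is connected. Call a core node together with its leaf a *cell*, and assign each hyperedge to the cell of its host. Every hyperedge containing a leaf is assigned to that leaf's cell. In particular, every cell receives a hyperedge.

Form a multigraph $\Gamma$ on the cells. Each core node whose two hyperedges are assigned to different cells contributes an edge between those cells. Then $\Gamma$ is connected and has $n$ vertices and at most $n$ edges. Its degrees are at most four, because only four core nodes can belong to hyperedges assigned to a given cell.

Thus $\Gamma$ is a tree plus at most one edge. The largest branch at a centroid of this tree is a set $\mathcal U$ with $(n-1)/4\le|\mathcal U|\le n/2$, and at most two edges of $\Gamma$ leave it.

Put $z_j=1$ for hyperedges assigned to $\mathcal U$ and $z_j=0$ otherwise. Give each node the value $x_v=z_j$ of one hyperedge containing it. At most two memberships have $x_v\ne z_j$, so $\mathbf x^\top\mathbf L\mathbf x\le2\Lambda$ by (1) and (3). Both values occur on at least $(n-1)/4$ leaves, so $\|\boldsymbol\Pi\mathbf x\|^2\ge(n-1)/8$. Hence $\Lambda/\lambda\ge(n-1)/16$. □

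### B. Trade-off between memberships and performance

No comparable jump occurs beyond three.

**Theorem 3.** *On every connected graph and for every $3\le k\le N$,*

$$\kappa_k^\star=\Omega\Big(\frac{\kappa_3^\star}{k}\Big),\qquad \kappa_k^\star=O\Big(\max\Big\{\kappa^\star,\frac{(\kappa^\star)^2}k\Big\}\Big).$$

*Proof.* See Appendix E. □

Three memberships therefore attain $O((\kappa^\star)^2)$, and about $\kappa^\star$ memberships attain $O(\kappa^\star)$.

**Example 1.** Let two adjacent hubs $h_1,h_2$ have $n$ leaves each, so that $N=2n+2$. We claim that

$$\kappa_k^\star=\Theta\big(N/\min\{k,\sqrt N\}\big),\qquad3\le k\le N. \tag{12}$$

Hence the upper bound of Theorem 3 is tight for all $k$, and the lower bound is tight for $k\le\sqrt N$.

To bound $\gamma_k$ from above, let $\mathbf z$ equal $+1$ on one star and $-1$ on the other. Let $\mathbf x$ agree with $\mathbf z$ on the leaves and vanish on the hubs. Then $Q_\theta$ is the total rate $Y$ of attachments owned by hubs. Constraint (6) gives $Y\le2k$. Summing over these attachments, it also gives

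$$Y^2\le\Big(\sum\theta_c/s_c\Big)\Big(\sum\theta_cs_c\Big)\le2(Y+N).$$

Since $\|\boldsymbol\Pi\mathbf x\|^2=2n$, we get $\gamma_k=O(\min\{k,\sqrt N\}/N)$.

For the converse, let $s:=\min\{k,\lfloor\sqrt n\rfloor\}$. Attach each node other than $h_1$, without padding, to the hub of its star. At each hub, let $h_1$ own $s$ attachments padded by disjoint sets of $s-1$ leaves. Give all these attachments rate $1/2$. Then (6) holds, and

$$\|\boldsymbol\Pi\mathbf x\|^2\le\sum_v(x_v-x_{h_1})^2\le\frac{2N}{s}\,Q_\theta(\mathbf x,\mathbf z).$$

Thus $\gamma_k\ge s/(2N)$, and (12) follows from (8).

On this graph, the greedy rule [15, Algorithm 2] makes one hub a host and thereby disqualifies the other. The latter keeps $n$ hyperedges of size two, so $\Lambda\ge n/2$. The indicator of its star shows that $\lambda\le4/N$. The greedy condition number is therefore $\Omega(N^2)$, compared with $\Theta(N)$ for three memberships and $\Theta(\sqrt N)$ without a cap.

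### C. Budgeting the number of FCs

**Proposition 2.** *Given $\mathcal G$ and $B$, consider layouts in which all but at most $B$ hyperedges are edges of $\mathcal G$. For every fixed $\epsilon\in(0,1)$, it is NP-hard to approximate their least condition number within $N^{1-\epsilon}$, whether or not weights are allowed.*

*Proof.* See Appendix F. □

## VI. CONCLUSION AND FUTURE WORK

Under any cap of at least three memberships per node, virtual FCs can be placed near-optimally in polynomial time, with a single penalty and $O(N)$ messages per iteration. The threshold three is sharp, and further memberships improve the condition number at most quadratically. It remains open whether the constants can be made practical and whether the placement can be computed by a distributed protocol.

## APPENDIX A: PROOF OF PROPOSITION 1

We add a cross term to the usual energy, as in hypocoercivity arguments [20]. Put

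$$\mathbf r^t:=\mathbf x^t-x^\star\mathbf 1,\qquad \mathbf u^t:=\frac{\mathbf y^t+\nabla F(x^\star\mathbf 1)}{\rho},\qquad \mathbf g:=\nabla F(\mathbf x^{t+1})-\nabla F(x^\star\mathbf 1).$$

Note that $\mathbf u^t\perp\mathbf 1$. Write $\mathbf r,\mathbf u$ for the values at time $t+1$. Then (2) becomes $\mathbf S(\mathbf r-\mathbf r^t)=-\mathbf u-\mathbf g/\rho$ and $\mathbf u-\mathbf u^t=\mathbf{Lr}$.

Let $\eta:=\sigma/(2\rho\Lambda)=1/(2\sqrt{\kappa_F\kappa(\mathcal H)})$, and define

$$U:=\mathbf r^\top\mathbf{Sr}+\mathbf u^\top\mathbf L^\dagger\mathbf u,\qquad V:=U+2\eta\,\mathbf r^\top\mathbf{SL}^\dagger\mathbf u .$$

Cauchy–Schwarz gives $U/2\le V\le3U/2$. So $V$ is a convex quadratic form, and its gradient inequality at time $t+1$ yields

$$\tfrac12(V^{t+1}-V^t)\le-\frac{\mathbf r^\top\mathbf g}\rho-\eta\,\mathbf u^\top\mathbf L^\dagger\mathbf u-\frac\eta\rho\,\mathbf g^\top\mathbf L^\dagger\mathbf u+\eta\,\mathbf r^\top\mathbf S\boldsymbol\Pi\mathbf r .$$

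By Young's inequality and $\|\mathbf g\|^2\le L_f\mathbf r^\top\mathbf g$, the third term is at most $\frac\eta2\mathbf u^\top\mathbf L^\dagger\mathbf u+\mathbf r^\top\mathbf g/(4\rho)$. The fourth is at most $\eta\Lambda\|\mathbf r\|^2$, and strong convexity gives $\mathbf r^\top\mathbf g/\rho\ge2\eta\Lambda\|\mathbf r\|^2$. Hence

$$V^{t+1}+\eta\big(\Lambda\|\mathbf r\|^2+\mathbf u^\top\mathbf L^\dagger\mathbf u\big)\le V^t .$$

It follows that $(1+2\eta/3)V^{t+1}\le V^t$ and $\|\mathbf r^{t+1}\|^2\le V^t/(\eta\Lambda)$. □

## APPENDIX B: PROOF OF LEMMA 1

Put $\mathbf W_\ell:=\mathbf A_\ell+2R\mathbf M_\ell$, and let $\mathbf v_a$ be the concatenation of the four vectors $\frac12(\mathbf W_\ell^\dagger)^{1/2}\boldsymbol\xi_{a\ell}$. Then $\|\mathbf v_a\|^2\le\varepsilon:=1/(2R)$. The positive semidefinite matrix $\mathbf X:=\sum_a\pi_a\mathbf v_a\mathbf v_a^\top$ has four diagonal blocks of norm at most $1/4$, so $\|\mathbf X\|\le1$.

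It suffices to find a selection whose sum of outer products is within $1/8$ of $\mathbf X$. The diagonal blocks then give $-\mathbf W_\ell/2\preceq\hat{\mathbf A}_\ell-\mathbf A_\ell\preceq\mathbf W_\ell/2$, as required.

Approximate the vectors by rational vectors of no larger norm, and the distributions by distributions with values in $2^{-b}\mathbb Z$. Polynomially many bits ensure that $\mathbf X$ and every possible selected sum change by at most $0.01$.

Now remove the bits $j=b,\dots,1$ in turn, maintaining $\|\mathbf X\|\le2$. In each $\mathcal I_i$, an even number of probabilities are odd multiples of $2^{-j}$. Pair those elements within $\mathcal I_i$. For each pair $(a,a')$, let $\mathbf H$ be the outer product of the concatenation $(\mathbf v_a,\mathbf v_{a'})$ with itself. Paired elements have probability at least $2^{-j}$, so

$$\Big\|\sum\mathbf H^2\Big\|\le2\varepsilon\Big\|\sum\mathbf H\Big\|\le2\varepsilon\cdot2\cdot2^j\|\mathbf X\|\le8\varepsilon\,2^j .$$

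Obtain signs from (4), and in each pair move probability $\varsigma2^{-j}$ from $a'$ to $a$. All probabilities become nonnegative multiples of $2^{-(j-1)}$. The change in $\mathbf X$ is $2^{-j}$ times the difference of the two diagonal blocks of $\sum\varsigma\mathbf H$. Its norm is at most $26\sqrt{8\varepsilon}\,2^{-j/2}$.

These changes sum to less than $180\sqrt\varepsilon=0.09$, which preserves $\|\mathbf X\|\le2$. At the end every distribution is a point mass, and the total error is at most $0.11<1/8$. □

## APPENDIX C: PROOF OF LEMMA 3(c)

Aggregate the rates into variables $\theta_{uhs}\ge0$ indexed by owner, host and size. For $v\in\bar{\mathcal N}_h\setminus\{u\}$, let $\alpha_{vuhs}$ be the part of this rate whose padding contains $v$. Then

$$0\le\alpha_{vuhs}\le\theta_{uhs},\qquad\sum_v\alpha_{vuhs}=(s-1)\theta_{uhs}.$$

Conversely, a point of the unit cube with coordinate sum $s-1$ is an efficiently computable convex combination of at most $N$ indicators of $(s-1)$-sets. Constraint (6) is linear in the aggregated variables, and $\gamma$ depends only on the $\theta_{uhs}$. We can therefore optimize over a bounded rational polytope of polynomial size.

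In the definition of $\gamma$ one may restrict to $\mathbf x\perp\mathbf 1$ and $\mathbf z\in[-1,1]^N$. Thus $\gamma$ is a minimum of linear functions with coefficients in $[0,4]$. It is evaluated by eliminating $\mathbf z$ and computing an eigenvalue. D-CADMM has condition number at most $N^3$, so parts (a) and (b) give $\gamma_m\ge\gamma_1\ge1/(12N^3)$. The ellipsoid method [8], run to additive accuracy $1/(24N^3)$, finds the required plan. □

## APPENDIX D: PROOF OF LEMMA 4

*A sparse backbone.* For a connected spanning subgraph $\mathcal F$ and an edge $e\in\mathcal E$, let $r_e:=\mathbf b_e^\top\mathbf L_{\mathcal F}^\dagger\mathbf b_e$ be the effective resistance. Start from a spanning tree. As long as possible, add an edge with $r_e>6$ or delete an edge of $\mathcal F$ with $r_e<5/6$. Bridges have resistance one, so connectivity is preserved.

By the matrix-tree theorem, an addition multiplies the number $\tau(\mathcal F)$ of spanning trees by $1+r_e$, and a deletion multiplies it by $1-r_e$. Let $|\mathcal F|$ count edges. The potential $\tau(\mathcal F)\,6^{N-1-|\mathcal F|}$ starts at one, never decreases, and grows by a factor above $7/6$ at each addition. It is at most $N^{N-2}$. Deletions cannot outnumber additions, so the process stops after $O(N\log N)$ steps.

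At termination $r_e\le6$ for all $e\in\mathcal E$, that is, $\mathbf b_e\mathbf b_e^\top\preceq6\mathbf L_{\mathcal F}$. Every subgraph $\mathcal F'\subseteq\mathcal F$ with $n'\ge1$ nodes and $m'$ edges satisfies

$$\tfrac56m'\le\operatorname{tr}(\mathbf L_{\mathcal F}^\dagger\mathbf L_{\mathcal F'})\le\operatorname{rank}\mathbf L_{\mathcal F'}<n', \tag{13}$$

where the middle inequality uses $\mathbf L_{\mathcal F'}\preceq\mathbf L_{\mathcal F}$.

*Spare out-degree.* Every such $\mathcal F'$ has a node of degree at most one, or two adjacent nodes of degree two. Otherwise it has $n_2$ pairwise nonadjacent nodes of degree two and $n_3=n'-n_2$ nodes of larger degree. Then $m'\ge2n_2$ and $2m'\ge2n_2+3n_3$, so $5m'\ge6n'$, contradicting (13).

Repeatedly remove such a node or pair from $\mathcal F$. This partitions $\mathcal V$ into groups of size one or two. When a group is removed, orient its edges to the remaining nodes outward, which gives each member at most one outgoing arc. The edge inside a pair can still be oriented either way. So for any choice of one representative per group, $\mathcal F$ has an orientation with out-degree at most one at representatives and at most two elsewhere.

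*Selection.* For each group, form a set consisting of a null element and the arcs $(u,h)$ with $u$ in the group. Give each arc probability $P_{uh}/2$, and give the null element the remainder. Apply Lemma 1 with the vectors $\mathbf b_{uh}$ and $\mathbf M_1=6\mathbf L_{\mathcal F}$, the other three blocks being zero. This gives

$$\sum_{u,h}P_{uh}\mathbf b_{uh}\mathbf b_{uh}^\top\preceq4\hat{\mathbf A}_1+24R\,\mathbf L_{\mathcal F}.$$

Take the tails of the selected arcs as representatives, choosing arbitrarily in groups that selected the null element. Orient $\mathcal F$ accordingly, and add each selected arc whose edge is not yet present. The resulting graph $\mathcal K$ has out-degree at most two.

An edge is selected at most twice, so $\hat{\mathbf A}_1\preceq2\mathbf L_{\mathcal K}$. Since $\mathbf L_{\mathcal F}\preceq\mathbf L_{\mathcal K}$ and $8+24R\le25R$, both claims follow. □

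## APPENDIX E: PROOF OF THEOREM 3

The lower bound follows from (8) and Lemma 3(b). If $\gamma_k>1/72$, the upper bound follows from (8) and $\kappa^\star\ge1/2$. Assume therefore that $\varepsilon:=2\gamma_k\le1/36$.

Consider vector families $(\mathbf x_v)$, $(\mathbf z_h)$ with $\sum_v\mathbf x_v=\mathbf 0$ and $\sum_v\|\mathbf x_v\|^2=1$. The sum $\sum_c\theta_c\|\mathbf x_{u_c}-\mathbf z_{h_c}\|^2$ is bilinear in $\theta$ and the joint Gram matrix, and its infimum over the families is $\gamma(\theta)$. Plans form a compact convex set. By the minimax theorem, one family makes this sum at most $\varepsilon$ for all plans of order $k$.

Linear programming duality then gives $\mathbf g\ge\mathbf 0$ with $\mathbf 1^\top\mathbf g\le\varepsilon$ and

$$\|\mathbf x_{u_c}-\mathbf z_{h_c}\|^2\le\mathbf w_c^\top\mathbf g\qquad\text{whenever }s_c\le k. \tag{14}$$

Put $p_c:=\mathbf w_c^\top\mathbf g$ for every attachment, and $t_u:=\sqrt{g_u/k}$. Truncating the padding to size $k-1$ when necessary, we obtain for attachments of every size

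$$\|\mathbf x_{u_c}-\mathbf z_{h_c}\|^2\le t_{u_c}^2+p_c .$$

Let $\mathbf x'_u:=\mathbf 0$ if $\|\mathbf x_u\|\le3t_u$, and $\mathbf x'_u:=\mathbf x_u$ otherwise. Since $\sum_u\|\mathbf x'_u-\mathbf x_u\|^2\le9\varepsilon\le1/4$, the squared deviations of the $\mathbf x'_u$ from their mean sum to at least $1/4$. For $c=(u,h,\mathcal B)$ there are two cases.

- If $p_c\ge t_u^2$, then $\|\mathbf x'_u-\mathbf z_h\|^2\le(3+\sqrt2)^2p_c\le20p_c$.
- If $p_c<t_u^2$, then $s_c>k$ and $\|\mathbf x_u-\mathbf z_h\|\le\sqrt2\,t_u$. When $\mathbf x'_u=\mathbf 0$ we have $\|\mathbf z_h\|\le5t_u$, and otherwise $\|\mathbf z_h\|\ge t_u$. Either way, $\|\mathbf x'_u-\mathbf z_h\|^2\le5t_u\|\mathbf z_h\|$.

Now let $\theta$ be an optimal plan of order $N$. By (6), $\sum_c\theta_cp_c\le\varepsilon$ and $\sum_c\theta_ct_{u_c}^2/s_c\le\varepsilon/k$. Applying (14) to $(v,h,\emptyset)$ gives $\|\mathbf z_h\|^2\le2\|\mathbf x_v\|^2+2g_v$ for every $v\in\bar{\mathcal N}_h$. Since $s_c\le2|\mathcal B_c|$ when $s_c>k$,

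$$\sum_{c:\,s_c>k}\theta_cs_c\|\mathbf z_{h_c}\|^2\le4\sum_c\theta_c\sum_{v\in\mathcal B_c}\big(\|\mathbf x_v\|^2+g_v\big)\le4(1+\varepsilon).$$

Combining the two cases and applying Cauchy–Schwarz,

$$\frac{\gamma_N}4\le\sum_c\theta_c\|\mathbf x'_{u_c}-\mathbf z_{h_c}\|^2\le20\varepsilon+11\sqrt{\varepsilon/k}.$$

Hence $\gamma_k=\Omega(\min\{\gamma_N,k\gamma_N^2\})$, and (8) completes the proof. □

## APPENDIX F: PROOF OF PROPOSITION 2

Take a Set Cover instance with $n$ elements, $q\ge2$ sets and budget $1\le B\le q$. We may assume that one element, called common, belongs to every set. Form a clique of $q$ set nodes. Represent each element by $M\ge2q$ copies, each adjacent exactly to the sets containing that element. Thus $N=nM+q$.

Suppose there is a cover by at most $B$ sets. Use their closed neighborhoods as unit-weight hyperedges, so that $\Lambda\le q$. Let $\bar x$ be the mean of $\mathbf x$ on the copies of the common element. If $\mathcal E_j$ has mean $z_j$ and contributes $Q_j$ to (1), then $M(z_j-\bar x)^2\le Q_j$. Therefore

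$$\sum_{v\in\mathcal E_j}(x_v-\bar x)^2\le(1+N/M)Q_j\le(n+2)Q_j .$$

The hyperedges cover $\mathcal V$, so $\kappa(\mathcal H)\le q(n+2)$.

Suppose there is no such cover, and take any admissible layout. The set nodes hosting budgeted hyperedges miss some element. At most $B$ of its copies host such hyperedges, so at least $M-B$ copies belong only to ordinary edges. By (3), the ordinary edges at a set node have total weight at most $2\Lambda$. One of these copies therefore has $d_v\le2q\Lambda/(M-B)$. The test vector $\mathbf e_v$ gives $\lambda\le d_v$, so $\kappa(\mathcal H)\ge M/(4q)$.

Taking $M$ to be a sufficiently high fixed power of $nq$ makes the ratio of the two bounds exceed $N^{1-\epsilon}$. □

## REFERENCES

[1] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. arXiv:0808.0163, 2008.

[2] M. Bownik. Selector form of Weaver's conjecture and frame sparsification. arXiv:2405.18235, 2024.

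[3] S. Boyd, P. Diaconis, and L. Xiao. Fastest mixing Markov chain on a graph. *SIAM Review*, 46(4), 2004.

[4] T. Chu, M. B. Cohen, J. W. Pachocki, and R. Peng. Constant arboricity spectral sparsifiers. arXiv:1808.05662, 2018.

[5] E. Ezeunala and H. Jiang. Kadison–Singer in deterministic polynomial time. arXiv:2609.17266, 2026.

[6] G. França and J. Bento. How is distributed ADMM affected by network topology? arXiv:1710.00889, 2017.

[7] N. Goyal, L. Rademacher, and S. Vempala. Expanders via random spanning trees. arXiv:0807.1496, 2008.

[8] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[9] F. Iutzeler, P. Bianchi, P. Ciblat, and W. Hachem. Explicit convergence rate of a distributed alternating direction method of multipliers. *IEEE Trans. Autom. Control*, 61(4), 2016.

[10] R. Kyng, K. Luh, and Z. Song. Four deviations suffice for rank 1 matrices. *Adv. Math.*, 375, 2020.

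[11] L. C. Lau and H. Zhou. A spectral approach to network design. arXiv:2003.07810, 2020.

[12] Q. Ling, Y. Liu, W. Shi, and Z. Tian. Communication-efficient weighted ADMM for decentralized network optimization. In *Proc. ICASSP*, 2016.

[13] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 7(2), 1986.

[14] M. Ma, B. Li, and G. B. Giannakis. Tight linear convergence rate of ADMM for decentralized optimization. arXiv:1905.10456, 2019.

[15] M. Ma, A. N. Nikolakopoulos, and G. B. Giannakis. Fast decentralized optimization over networks. arXiv:1804.02425, 2018.

[16] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. In *Proc. COLT*, 2019.

[17] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 182(1), 2015.

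[18] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin. On the linear convergence of the ADMM in decentralized consensus optimization. *IEEE Trans. Signal Process.*, 62(7), 2014.

[19] J. Sun, S. Boyd, L. Xiao, and P. Diaconis. The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Review*, 48(4), 2006.

[20] C. Villani. Hypocoercivity. *Mem. Amer. Math. Soc.*, 202(950), 2009.
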